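\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Wa}{\mathbb{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\ys}{y^{\star}}
\newcommand{\yo}{y^{\circ}}
\newcommand{\bx}{\overline{x}}
\newcommand{\bX}{\overline{X}}
\newcommand{\ba}{\overline{a}}
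\newcommand{\hH}{\widehat{H}}

\begin{document}

\begin{center}
{\Large\textbf{Limit Laws for Multilevel Markovian Stochastic Approximation:\\[3pt]
When the Central Limit Theorem Fails and What Replaces It}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the multilevel Markovian stochastic approximation method for parameter estimation in Bayesian inverse problems, driven by synchronously coupled Metropolis--Hastings chains with preconditioned Crank--Nicolson proposals. Its simulation parameters are currently chosen from the asymptotic variance in a central limit theorem that holds at one fixed level. We determine the limit law of the complete estimator as the tolerance goes to zero, in any parameter dimension. Suppose that the solver of the differential equation has error of order $\Delta^{\beta}$ and cost of order $\Delta^{-\kappa}$. If $\beta\geq\kappa$, the limit is Gaussian and the asymptotic variances give its covariance exactly. If $\beta<\kappa$, then outside a degenerate case the central limit theorem is false, both for the standard allocation of iterations and for any other that meets the same variance and bias budget at the same order of cost. The limit is instead a series built from independent copies of an explicit self-exciting jump process. Its covariance is at least the one predicted by the asymptotic variances, and can be larger by an arbitrary factor. In all regimes we obtain asymptotically exact confidence intervals for the undiscretized parameter at negligible extra cost.
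\end{abstract}

\section{Introduction}

Let $\pi_\theta$, $\theta\in\Theta\subset\R^d$, be probability measures on a space $\X$ and let $H:\Theta\times\X\to\R^d$. Our concern is the computation of the zero $\ts$ of
$$
h(\theta)=\int_{\X}H(\theta,x)\pi_\theta(dx).
$$
The main example is a Bayesian inverse problem, where $\pi_\theta$ is the posterior and $h$ is the gradient of the log marginal likelihood. There $\pi_\theta$ can be reached only through a Markov chain, which leads to Markovian stochastic approximation (MSA) \cite{amp,bmp}. Moreover $\pi_\theta$ and $H$ involve a differential equation. At level $l$ this is solved on a mesh of width $\Delta_l=2^{-l}$, with error of order $\delta_l=\Delta_l^\beta$ and cost of order $\Delta_l^{-\kappa}$. Multilevel MSA \cite{ub_grad,ub_inv} follows the principle of \cite{giles}: it adds to a cheap estimate at level $0$ the differences between coupled runs at consecutive levels.

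The first theory for choosing the number of iterations at each level is due to Jasra \& Zhumekenov \cite{jz}. For $d=1$ they bound the asymptotic variance of one coupled difference in the central limit theorem (CLT) of \cite{fort}, in terms of the solver error and of the distance between the coupled chains. They then allocate iterations by treating this variance as the actual error. However, that CLT keeps the level fixed while the number of iterations grows, whereas the algorithm adds levels and gives the finest ones the fewest iterations. So it is not known from \cite{jz} how the error of the computed estimator is distributed, or whether the asymptotic variance describes it.

We settle these questions for the synchronous preconditioned Crank--Nicolson (pCN) coupling of \cite{ub_inv,disc_models}, for every $d$ and with no assumption on the coupled chain. When $\beta\geq\kappa$, the estimator obeys a CLT with convergence of second moments, which justifies the reasoning of \cite{jz}. When $\beta<\kappa$, as for a second order solver in three space dimensions, the CLT fails. We identify the non-Gaussian limit, show that the asymptotic variance is only a lower bound for its variance, and construct valid confidence intervals.

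The mechanism is the following. At level $l$ the two chains take different accept/reject decisions about once in $1/\delta_l$ steps. If $\beta<\kappa$, an efficient allocation runs the finest level for about that many steps, so that a bounded number of disagreements carries a fixed share of the error. These events are not Poisson. A disagreement at step $n$ separates the two parameter estimates by an amount of order $1/n$, and the separation lasts for order $n$ steps. Since the kernels depend on the parameter, it changes the number of later disagreements by an amount of order one. This feedback survives in the limit, and the asymptotic variance does not see it.

For independent samples, CLTs for multilevel Monte Carlo are proved in \cite{bak}, and \cite{hoel} analyzes the Lindeberg condition on which they rest. CLTs for multilevel stochastic approximation with independent noise are given in \cite{crepey,dereich,frikha}. For multilevel Markov chain Monte Carlo, \cite{dodwell,mnt} bound the mean square error by means of the probability that the chains disagree. To our knowledge, no limit law for a complete multilevel estimator driven by coupled Metropolis--Hastings chains has been published. The representation of a derivative as a rate of changed decisions multiplied by their accumulated effect appears in \cite{arya}; in our setting it corresponds to the mean of the jump measure. The proofs also use the Poisson equation technique of \cite{bmp}, the perturbed test function method of \cite{kushner}, and a contraction argument in the style of \cite{egz,hsv}.

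Section \ref{sec:setting} describes the algorithm. Section \ref{sec:math} introduces the limit process and the assumptions. Section \ref{sec:main} contains the main theorems and their consequences, and Appendix \ref{app:tech} contains the lemmata on which they rest.

\section{Setting}\label{sec:setting}

\subsection{Approach}

Let $\X$ be a Euclidean space with standard Gaussian measure $\mu$. Let $\Theta\subset\R^d$ be compact and convex, with Euclidean projection $\Pi_\Theta$. We take
$$
\pi_\theta(dx)\propto e^{-\Phi(\theta,x)}\mu(dx).
$$
Fix $\rho\in[0,1)$. The pCN kernel $K_\theta$ \cite{cotter} draws $\xi\sim\mu$ and an independent uniform variable $U$ on $[0,1]$, proposes $x'=\rho x+\sqrt{1-\rho^2}\,\xi$, and moves to
\begin{equation}\label{eq:F}
F_\theta(x)=\begin{cases}x'&\text{if }U\leq\alpha_\theta(x,x'),\\ x&\text{otherwise,}\end{cases}
\qquad
\alpha_\theta(x,x')=e^{-\{\Phi(\theta,x')-\Phi(\theta,x)\}^+}.
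\end{equation}
It is reversible with respect to $\pi_\theta$. We write $Q$ for the proposal kernel; $\rho=0$ gives the independence sampler. With a gain $c>0$, and a fresh pair $(\xi_n,U_n)$ at each step, MSA is the recursion
$$
X_n=F_{\theta_{n-1}}(X_{n-1}),\qquad \theta_n=\Pi_\Theta\Big(\theta_{n-1}+\frac cnH(\theta_{n-1},X_n)\Big).
$$

\subsection{Approximation}

Only approximations $(\Phi_l,H_l)$, $l\in\N_0$, of $(\Phi,H)=(\Phi_\infty,H_\infty)$ can be evaluated. They define $\pi_{\theta,l}$, $\alpha_{\theta,l}$, $F_{\theta,l}$, $K_{\theta,l}$, $h_l$ and the root $\ts_l$ of $h_l$. We fix $\beta,\kappa>0$ and put $\Delta_l=2^{-l}$, $\delta_l=\Delta_l^\beta$, $\delta_\infty=0$.

For $l\geq1$, start two runs at a common point $(\theta_0,x_0)\in\Theta\times\X$ that does not depend on $l$, and repeat the following for $n\geq1$.
\begin{enumerate}
\item Using the same $(\xi_n,U_n)$ for both moves, set
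$$
X_{n,l}=F_{\theta_{n-1,l},l}(X_{n-1,l}),\qquad \bX_{n,l-1}=F_{\overline\theta_{n-1,l-1},l-1}(\bX_{n-1,l-1}).
$$
\item Update
\begin{align*}
\theta_{n,l}&=\Pi_\Theta\Big(\theta_{n-1,l}+\frac cnH_l(\theta_{n-1,l},X_{n,l})\Big),\\
\overline\theta_{n,l-1}&=\Pi_\Theta\Big(\overline\theta_{n-1,l-1}+\frac cnH_{l-1}(\overline\theta_{n-1,l-1},\bX_{n,l-1})\Big).
\end{align*}
\end{enumerate}
At level $0$ only the first run is made, and we set $\overline\theta_{n,-1}=\ts_{-1}=0$. The increment and its error are
$$
D_{n,l}=\theta_{n,l}-\overline\theta_{n,l-1},\qquad \cE_{n,l}=D_{n,l}-(\ts_l-\ts_{l-1}).
$$
The levels are simulated independently. The multilevel estimator and its cost are
$$
\widehat\theta_L=\sum_{l=0}^LD_{n_l,l},\qquad \mathrm{Cost}=\sum_{l=0}^Ln_l\Delta_l^{-\kappa}.
$$
The standard allocation \cite{giles} makes $\sum_l\delta_l/n_l$ comparable to $\delta_L^2$ at the least order of cost. For a constant $\tau>0$ it is
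\begin{equation}\label{eq:alloc}
n_l=\Big\lceil\tau\,\delta_L^{-2}\,\mathsf{k}_L\,\Delta_l^{(\beta+\kappa)/2}\Big\rceil,\qquad
\mathsf{k}_L=\begin{cases}1&\text{if }\beta>\kappa,\\ L&\text{if }\beta=\kappa,\\ \Delta_L^{(\beta-\kappa)/2}&\text{if }\beta<\kappa.\end{cases}
\end{equation}
The costs in the three cases have orders $\delta_L^{-2}$, $\delta_L^{-2}L^2$ and $\delta_L^{-1-\kappa/\beta}$.

\section{Mathematical Set-Up}\label{sec:math}

\subsection{Notation}

We use $|\cdot|$ for the Euclidean and operator norms, $|\cdot|_\infty$ for the supremum norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\succeq$ for the order on symmetric matrices. For a matrix $M$ and $t>0$, $t^M=\exp(M\log t)$. The $2$-Wasserstein distance is $\Wa$, and we let a random vector stand for its law. Convergence in $\Wa$ means convergence in distribution together with convergence of second moments.

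For $a=(\theta,l)$ we abbreviate $\Phi_a=\Phi_l(\theta,\cdot)$ and $H_a=H_l(\theta,\cdot)$, and likewise $\pi_a,\alpha_a,F_a,K_a$. The function
$$
\hH_a=\sum_{n\geq0}\{K_a^n(H_a)-\pi_a(H_a)\}
$$
solves the Poisson equation $\hH_a-K_a(\hH_a)=H_a-\pi_a(H_a)$. \emph{When the parameter is omitted, it is $(\ts,\infty)$.} Thus $\pi=\pi_{\ts}$, $H(x)=H(\ts,x)$, $\nabla_\theta\Phi(x)=\nabla_\theta\Phi(\ts,x)$ and $\pi(H)=0$. Finally,
$$
A_l=\nabla h_l(\ts_l),\qquad B=\pi(\nabla_\theta H),\qquad A=\nabla h(\ts)=B-\pi(H\,\nabla_\theta\Phi^\top),
$$
and for $t\in(0,1]$ we set $w_l(t)=c\,t^{-I-cA_l}$ and $w(t)=c\,t^{-I-cA}$.

\subsection{Asymptotic Variance and the Limit Process}\label{sec:limit}

The objects below are well defined under the assumptions of Section \ref{sec:ass}; see the appendix.

Freeze the two parameters at $a=(\ts_l,l)$ and $\ba=(\ts_{l-1},l-1)$, and let $(X_n^\circ,\bX_n^\circ)$ be the stationary coupled chain. Put $e_n^\circ=\hH_a(X^\circ_n)-K_a(\hH_a)(X^\circ_{n-1})$ and define $\overline e_n^{\,\circ}$ in the same way from $\ba$ and $\bX^\circ$. The asymptotic variance at level $l$ is
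\begin{equation}\label{eq:Sigmal}
\Sigma_l=\int_0^1\Cov\big(w_l(t)e_1^\circ-w_{l-1}(t)\overline e_1^{\,\circ}\big)\,dt,
\end{equation}
where the second term is absent if $l=0$. This is the counterpart, in dimension $d$ and for steps $c/n$, of the quantity studied in \cite{jz}.

To describe the fine levels, let
\begin{equation}\label{eq:phig}
\phi=\lim_{l\to\infty}\frac{(\Phi_l-\Phi_{l-1})(\ts,\cdot)}{\delta_l},\qquad
g=\lim_{l\to\infty}\frac{(H_l-H_{l-1})(\ts,\cdot)}{\delta_l},
\end{equation}
and, for $y\in\R^d$,
$$
\psi_y=\phi+\langle y,\nabla_\theta\Phi\rangle,\qquad \ys=-A^{-1}\pi(g-\phi H),\qquad \yo=-B^{-1}\pi(g).
$$
When $D_{n,l}=\delta_ly$, the potentials of the two chains differ by approximately $\delta_l\psi_y$. The vector $\ys$ is the limit of $(\ts_l-\ts_{l-1})/\delta_l$, and $\yo$ is the value found by two runs whose chains never separate.

Let $X_n^x$, $x\in\X$, be the chains obtained by iterating $F$ from $X_0^x=x$, all with the same $(\xi_n,U_n)$. The accumulated effect of a separation is
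$$
S(x,\bx)=\sum_{n\geq0}\{H(X_n^x)-H(X_n^{\bx})\}.
$$
Define a finite measure on $\R^d$ and two matrices by
\begin{gather}
J(y,dv)=\int_{\X^2}\pi(dx)K(x,d\bx)\,\{\psi_y(\bx)-\psi_y(x)\}^+\,\Pb(S(x,\bx)\in dv),\label{eq:J}\\
\Gamma(y)=\int vv^\top J(y,dv),\qquad \Sigma=\int_0^1w(t)\Gamma(\ys)w(t)^\top dt.\label{eq:Sigma}
\end{gather}
The \emph{limit process} $(Y_t)_{t\geq0}$ is the piecewise deterministic Markov process with $Y_0=\yo$ and the following dynamics.
\begin{itemize}
\item At time $t$ it jumps by $cv/t$ with intensity $J(Y_{t-},dv)\,dt$.
\item It rests at $\yo$ until its first jump, and between jumps it solves $\dot Y_t=(c/t)B(Y_t-\yo)$.
\end{itemize}
We have $\int(1+|v|^2)J(y,dv)\leq C(1+|y|)$ by \eqref{eq:S} below. Gronwall's lemma, applied after the first jump, therefore shows that $Y$ does not explode.

\subsection{Assumptions}\label{sec:ass}

\begin{itemize}
\item[\textbf{(A1)}]
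\begin{enumerate}
\item\label{a:1} For $l\in\N_0\cup\{\infty\}$, $\Phi_l$ and $H_l$ are twice continuously differentiable in $\theta$ and Lipschitz in $x$. These functions, their first two $\theta$-derivatives and their Lipschitz constants are bounded uniformly in $(l,\theta,x)$.
\item\label{a:2} The functions $\delta_l^{-1}(\Phi_l-\Phi)$ and $\delta_l^{-1}(H_l-H)$ and their first $\theta$-derivatives are bounded uniformly in $(l,\theta,x)\in\N_0\times\Theta\times\X$. At $\theta=\ts$ the two functions converge uniformly in $x$ as $l\to\infty$.
\item\label{a:3} For $l\in\N_0\cup\{\infty\}$, $h_l$ has a root in the interior of $\Theta$. There is a $\lambda>1/c$ such that, for all such $l$, all $\theta\in\Theta$ and all $v\in\R^d$,
$$
\langle v,\nabla h_l(\theta)v\rangle\leq-\lambda|v|^2,\qquad\langle v,Bv\rangle\leq-\lambda|v|^2.
$$
\item\label{a:4} $\mu(\{x:\Phi(\ts,x)=r\})=0$ for every $r\in\R$.
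\end{enumerate}
\end{itemize}

\subsection{Discussion of Assumptions}

The conditions involve only the model and the gain. Consider the estimation of a noise precision as in \cite{ub_inv,disc_models}, where $\Theta\subset(0,\infty)$, $z\in\R^P$ is the data,
$$
\Phi_l(\theta,x)=\tfrac\theta2|z-\mathcal{G}_l(x)|^2-\tfrac P2\log\theta,\qquad H_l=-\nabla_\theta\Phi_l.
$$
Items \ref{a:1} and \ref{a:2} hold if the forward maps $\mathcal G_l$ are uniformly bounded and Lipschitz and the solver has a leading error term, in the sense that $\delta_l^{-1}(\mathcal G_l-\mathcal G_\infty)$ converges uniformly. A uniform prior on a cube is brought to this form by the Gaussian distribution function. Item \ref{a:4} holds if $\Phi(\ts,\cdot)$ is real analytic and not constant.

When $H_l=-\nabla_\theta\Phi_l$, the first inequality in item \ref{a:3} asks for a strongly concave log marginal likelihood on $\Theta$ and a sufficiently large gain. The second inequality then follows, since $B=A-\pi(HH^\top)$.

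Some statements need $\Sigma\neq0$. By Lemma \ref{lem:cov}, $\Sigma$ is positive definite whenever $\psi_{\ys}$ is not $\mu$-a.e.\ constant and the coordinates of $H(\ts,\cdot)$ are linearly independent. The first condition says that $\pi_{\ts_l,l}$ and $\pi_{\ts_{l-1},l-1}$ do differ at order $\delta_l$.

We use projection where \cite{jz} uses reprojection, and steps proportional to $1/n$, as in the cost discussion of that paper. Unbounded potentials, gains with $c\lambda\leq1$ and other couplings are not treated here.

\section{Main Results}\label{sec:main}

\subsection{Statement}

The first theorem concerns one increment. Its behaviour is governed by the product $n\delta_l$.

\begin{theorem}\label{theo:level}
Assume (A1).
\begin{enumerate}
\item[(i)] $\Sigma_l/\delta_l\to\Sigma$ as $l\to\infty$. For every $\varepsilon>0$ there is a $C_\varepsilon<\infty$ such that, for all $(n,l)\in\N\times\N_0$,
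$$
\Wa\big(\cE_{n,l},\cN(0,\Sigma_l/n)\big)\leq\varepsilon\sqrt{\frac{\delta_l}{n}}+\frac{C_\varepsilon}{n}.
$$
\item[(ii)] If $l\to\infty$ and $n\delta_l\to t\in(0,\infty)$, then $\cE_{n,l}/\delta_l\to Y_t-\ys$ in $\Wa$.
\item[(iii)] For every $t>0$ we have $\E[Y_t]=\ys$ and
\begin{equation}\label{eq:cov}
\Cov(Y_t)=\frac1t\int_0^1w(r)\,\E[\Gamma(Y_{tr})]\,w(r)^\top dr\ \succeq\ \frac{\Sigma}{t}.
\end{equation}
If $\Sigma\neq0$, then $Y_t$ is not Gaussian.
\end{enumerate}
\end{theorem}

Here and below, degenerate Gaussian laws count as Gaussian.

\begin{proof}
By Lemma \ref{lem:gauss}(a) we can choose $N_l\geq l/\delta_l$ such that $\sqrt{N_l/\delta_l}\,\cE_{N_l,l}$ is within distance $1/l$ of $\cN(0,\Sigma_l/\delta_l)$. Lemma \ref{lem:gauss}(b) then gives $\Sigma_l/\delta_l\to\Sigma$.

Any sequence of pairs $(n,l)$ with $n\delta_l\to\infty$ has a subsequence on which $l$ is constant or tends to infinity. Hence, by the two parts of Lemma \ref{lem:gauss}, there is a $T=T(\varepsilon)$ such that the distance in (i) is at most $\varepsilon\sqrt{\delta_l/n}$ whenever $n\delta_l\geq T$. If $n\delta_l<T$, both laws have $L^2$ norm at most $C(1+\sqrt T)/n$, by Lemma \ref{lem:diff} and the bound $|\Sigma_l|\leq C\delta_l$. This proves (i).

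Part (ii) follows from Lemma \ref{lem:jump} and \eqref{eq:roots}. The moment formulae in (iii) are proved in Lemma \ref{lem:cov}. Finally, $\Pb(Y_t=\yo)\geq e^{-tJ(\yo,\R^d)}>0$, and a Gaussian law with non-zero covariance has no atom.
\end{proof}

The second theorem is our main result. Let $\mathsf b=-\ys/(2^\beta-1)$.

\begin{theorem}\label{theo:main}
Assume (A1).
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there is a $C_\varepsilon<\infty$ such that, for all $L$ and all $n_0,\dots,n_L\in\N$,
$$
\Wa\Big(\widehat\theta_L-\ts_L,\ \cN\Big(0,\sum_{l=0}^L\frac{\Sigma_l}{n_l}\Big)\Big)\leq\varepsilon\Big(\sum_{l=0}^L\frac{\delta_l}{n_l}\Big)^{1/2}+C_\varepsilon\sum_{l=0}^L\frac1{n_l}.
$$
\item[(ii)] Under the allocation \eqref{eq:alloc}, as $L\to\infty$, we have in $\Wa$
$$
\frac{\widehat\theta_L-\ts}{\delta_L}\ \longrightarrow\
\begin{cases}
\cN\big(\mathsf b,\ \tau^{-1}\sum_{l\geq0}\Delta_l^{-(\beta+\kappa)/2}\,\Sigma_l\big)&\text{if }\beta>\kappa,\\[4pt]
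\cN\big(\mathsf b,\ \tau^{-1}\Sigma\big)&\text{if }\beta=\kappa,\\[4pt]
\mathsf b+\sum_{j\geq0}2^{\beta j}\big(Y^{(j)}_{t_j}-\ys\big)&\text{if }\beta<\kappa,
\end{cases}
$$
where $t_j=\tau2^{j(3\beta+\kappa)/2}$, the $Y^{(j)}$ are independent copies of $Y$, and the series converges in $L^2$. If $\Sigma\neq0$, the third limit is not Gaussian.
\item[(iii)] Let $\beta<\kappa$ and $\Sigma\neq0$. Let $L,n_0,\dots,n_L$ depend on a tolerance $\varepsilon\to0$ in any way such that
$$
\delta_L^2+\sum_{l=0}^L\frac{\delta_l}{n_l}=\cO(\varepsilon^2)\qquad\text{and}\qquad\mathrm{Cost}=\cO(\varepsilon^{-1-\kappa/\beta}).
$$
Then $(\widehat\theta_L-\ts)/\varepsilon$ is bounded in $L^2$, and none of its limit points in distribution is Gaussian.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Couple each $\cE_{n_l,l}$ optimally with a $\cN(0,\Sigma_l/n_l)$ vector, independently across levels, and call the differences $R_l$. Then
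$$
\Big\|\sum_lR_l\Big\|_2\leq\Big(\sum_l\|R_l\|_2^2\Big)^{1/2}+\sum_l|\E[\cE_{n_l,l}]|.
$$
Apply Theorem \ref{theo:level}(i) to the first term and Lemma \ref{lem:diff} to the second.

(ii) By \eqref{eq:roots}, $(\ts_L-\ts)/\delta_L=-\sum_{l>L}(\ts_l-\ts_{l-1})/\delta_L\to\mathsf b$. It remains to study $\widehat\theta_L-\ts_L=\sum_l\cE_{n_l,l}$.

Suppose that $\beta\geq\kappa$. Then $\sum_l\delta_l/n_l\leq C\delta_L^2$ and
$$
\delta_L^{-1}\sum_l\frac{1}{n_l}\leq C\,\mathsf k_L^{-1}\Delta_L^{(\beta-\kappa)/2}\to0.
$$
The matrix $\delta_L^{-2}\sum_l\Sigma_l/n_l$ converges to the stated covariance. This follows from $\Sigma_l/\delta_l\to\Sigma$, by dominated convergence if $\beta>\kappa$ and by Ces\`aro's lemma if $\beta=\kappa$. Now use (i).

Suppose that $\beta<\kappa$. For fixed $j$ we have $n_{L-j}\delta_{L-j}\to t_j$, so Theorem \ref{theo:level}(ii) gives $\cE_{n_{L-j},L-j}/\delta_L\to2^{\beta j}(Y_{t_j}-\ys)$ in $\Wa$. By Lemma \ref{lem:diff}, for all $0\leq j\leq L$,
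$$
\delta_L^{-1}\|\cE_{n_{L-j},L-j}\|_2\leq C\big(2^{-j(\kappa-\beta)/4}+2^{-j(\beta+\kappa)/2}\big).
$$
The right side is summable and the levels are independent, so the convergence follows. By Cram\'er's theorem, if a sum of two independent vectors is Gaussian then so is each of them. The term $j=0$ is not Gaussian when $\Sigma\neq0$, and hence neither is the limit.

(iii) The first condition gives $\delta_L\leq C\varepsilon$ and $n_l\geq\delta_l/(C\varepsilon^2)$. The second gives $n_L\delta_L^{-\kappa/\beta}\leq C\varepsilon^{-1-\kappa/\beta}$. Together they yield $\delta_L^{1-\kappa/\beta}\leq C\varepsilon^{1-\kappa/\beta}$. As $\kappa>\beta$, both $\delta_L/\varepsilon$ and $n_L\delta_L$ stay in a compact subset of $(0,\infty)$. In particular $\sum_l1/n_l\leq C\varepsilon^2/\delta_L\leq C\varepsilon$, and the $L^2$ bound follows from (i) and \eqref{eq:roots}.

From any subsequence that converges in distribution, extract a further one along which $\delta_L/\varepsilon$, $n_L\delta_L$ and the law of $(\widehat\theta_L-\ts-\cE_{n_L,L})/\varepsilon$ all converge. By Theorem \ref{theo:level}(ii), the limit is a non-zero multiple of some $Y_t-\ys$ plus an independent vector. Cram\'er's theorem again applies.
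\end{proof}

\subsection{Implications of the Results}

If $\beta\geq\kappa$, Theorem \ref{theo:main} gives, under \eqref{eq:alloc},
$$
\E|\widehat\theta_L-\ts|^2=|\ts_L-\ts|^2+\sum_{l=0}^L\frac{\operatorname{tr}\Sigma_l}{n_l}+o(\delta_L^2).
$$
So the asymptotic variance describes the error exactly to leading order, and \eqref{eq:Sigma} identifies its leading constant.

If $\beta<\kappa$, then by \eqref{eq:cov} this formula holds with $\geq$ in place of equality. The next result shows that the roots and the asymptotic variances give no upper bound at all.

\begin{prop}\label{prop:ex}
Let $\beta<\kappa$ and use \eqref{eq:alloc}. There is a family of models satisfying (A1), indexed by $q>0$, for which $h_l$, $\ts_l$, $\Sigma_l$ and $\Sigma>0$ do not depend on $q$, while
$$
\lim_{q\to\infty}\ \lim_{L\to\infty}\ \frac{\operatorname{Var}(\widehat\theta_L)}{\sum_{l=0}^L\Sigma_l/n_l}=\infty.
$$
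\end{prop}

\begin{proof}
Take $\X=\R$, $\Theta=[-2,2]$, $c=2$ and
$$
H_l(\theta,x)=\sin x-(\theta-\delta_l),\qquad\Phi_l(\theta,x)=\{1+\delta_l+q(\theta-\delta_l)\}\cos x.
$$
Each $\pi_{\theta,l}$ is symmetric, so $h_l(\theta)=\delta_l-\theta$ and (A1) holds with $\lambda=1$. At $\ts_l=\delta_l$ neither $H_l$ nor $\Phi_l$ involves $q$, and so $\Sigma_l$ does not. With $b=1-2^\beta$ we find
$$
\yo=\ys=b,\qquad\psi_y=\{b+q(y-b)\}\cos x,\qquad\Gamma(y)=|b+q(y-b)|\,\Gamma_1,
$$
where $\Gamma_1>0$ does not depend on $q$; see \eqref{eq:Gamma}.

By \eqref{eq:rep}, $t^2(Y_t-b)$ is a martingale. When it is stopped at its first jump, its law does not involve $q$, and it is not a.s.\ zero at any $t>0$. Optional stopping gives $\E|Y_t-b|\geq k(t)>0$ with $k$ free of $q$. Hence $\E[\Gamma(Y_t)]\geq(qk(t)-|b|)\Gamma_1$, and \eqref{eq:cov} shows that $\operatorname{Var}(Y_\tau)\to\infty$ as $q\to\infty$. To conclude, note that $\lim_L\delta_L^{-2}\operatorname{Var}(\widehat\theta_L)\geq\operatorname{Var}(Y_\tau)$, whereas $\delta_L^{-2}\sum_l\Sigma_l/n_l\to\Sigma\sum_j4^{\beta j}/t_j<\infty$.
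\end{proof}

The excess variance comes from the dependence of the kernels on $\theta$, but the failure of the CLT does not. Let $\Phi_l$ be free of $\theta$, $H_l=f_l(x)-\theta$ with $f_l$ valued in $\Theta$, and $c=2$. Then $\theta_{n,l}=\frac{2}{n(n-1)}\sum_{k\leq n}(k-1)f_l(X_{k,l})$ for $n\geq2$, so $\widehat\theta_L$ is a multilevel Markov chain Monte Carlo estimator with linear weights. Here $J(y,\cdot)$ is constant in $y$ and equality holds in \eqref{eq:cov}, yet Theorem \ref{theo:main}(iii) still applies.

Gaussian confidence intervals thus lose their justification when $\beta<\kappa$. The existence of a limit law supplies a substitute, in the spirit of subsampling \cite{pr}: the error at $L$ levels can be calibrated by cheap runs with fewer levels. The resulting interval accounts for the discretization bias and requires no variance estimate.

\begin{cor}\label{cor:ci}
Assume (A1), that $\Sigma$ is positive definite, and that \eqref{eq:alloc} is used. Fix $v\in\R^d\setminus\{0\}$ and an integer $R\geq2$. Let $L'=\lfloor L/2\rfloor$, let $\widehat\theta^{\,1}_{L'},\dots,\widehat\theta^{\,R}_{L'}$ be independent copies of $\widehat\theta_{L'}$ that are independent of $\widehat\theta_L$, and put $T_i=\langle v,\widehat\theta^{\,i}_{L'}-\widehat\theta_L\rangle/\delta_{L'}$. Then, for all $\beta,\kappa>0$,
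$$
\lim_{L\to\infty}\Pb\Big(\langle v,\widehat\theta_L\rangle-\delta_L\max_{1\leq i\leq R}T_i\ \leq\ \langle v,\ts\rangle\ \leq\ \langle v,\widehat\theta_L\rangle-\delta_L\min_{1\leq i\leq R}T_i\Big)=\frac{R-1}{R+1},
$$
and the total cost is $1+o(1)$ times that of $\widehat\theta_L$.
\end{cor}

\begin{proof}
Let $T_0=\langle v,\widehat\theta_L-\ts\rangle/\delta_L$. Since $\delta_L/\delta_{L'}\to0$, Theorem \ref{theo:main}(ii) shows that $(T_0,\dots,T_R)$ converges to a vector with i.i.d.\ coordinates. The event in question is that $T_0$ lies between the least and the greatest of the others. It therefore suffices to show that the limit law has no atom.

This is clear if $\beta\geq\kappa$. If $\beta<\kappa$, Theorem \ref{theo:level}(i)--(ii) give $\Wa(\sqrt t(Y_t-\ys),\cN(0,\Sigma))\leq\varepsilon+C_\varepsilon/\sqrt t$ for every $\varepsilon>0$. So the largest atom of $\langle v,Y_{t_j}\rangle$ has mass tending to $0$ as $j\to\infty$. No atom of a sum of independent variables is heavier than the largest atom of any one summand, which proves the claim. The statement on cost follows from the orders given after \eqref{eq:alloc}.
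\end{proof}

\appendix

\section{Technical Results}\label{app:tech}

Assumption (A1) is in force throughout. The constants $C<\infty$ and $\varrho\in(0,1)$ change from line to line. They may depend on the exponents $p,j\geq1$ and $\zeta\in(0,1]$, but not on $l,n,\theta,x$. For a deterministic $b$, we call a random variable $\cO(b)$ if each of its $L^p$ norms is at most $Cb$. We set
$$
V(x)=1+|x|,\qquad W(x,\bx)=V(x)+V(\bx),\qquad\cD(x,\bx)=1\wedge|x-\bx|.
$$
For $a=(\theta,l)$ and $a'=(\theta',l')$ we write $|a-a'|=|\theta-\theta'|+|\delta_l-\delta_{l'}|$.

We first record some direct consequences of (A1). The $h_l$ have two uniformly bounded derivatives, and $|h_l-h|+|\nabla h_l-\nabla h|\leq C\delta_l$. Item \ref{a:3} gives $\lambda|\ts_l-\ts|\leq|h_l(\ts)|\leq C\delta_l$, and hence $0=h_l(\ts)+A(\ts_l-\ts)+\cO(\delta_l^2)$. Since $(h_l-h_{l-1})(\ts)/\delta_l\to\pi(g-\phi H)$, we obtain
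\begin{equation}\label{eq:roots}
|\ts_l-\ts|+|A_l-A|\leq C\delta_l,\qquad(\ts_l-\ts_{l-1})/\delta_l\to\ys.
\end{equation}
Item \ref{a:3} also gives $|e^{rM}|\leq e^{-\lambda r}$ for $r\geq0$ and $M\in\{A_l,A,B\}$. With $\nu=2(c\lambda-1)>0$, it follows that on $(0,1]$
\begin{equation}\label{eq:w}
|w_l(t)|^2\leq c^2t^\nu,\qquad|w_l(t)-w(t)|\leq C\delta_l\,t^{\nu/2}|\log t|\leq C\delta_l.
\end{equation}
Next, $|\Phi_a-\Phi_{a'}|_\infty+|H_a-H_{a'}|_\infty\leq C|a-a'|$, and $\alpha_a\geq\underline\alpha$ for a constant $\underline\alpha>0$. When the moves $F_a(x)$ and $F_{a'}(\bx)$ use the same $(\xi,U)$, as they always will,
\begin{equation}\label{eq:dis}
\Pb(\text{exactly one of the two proposals is accepted}\mid\xi)\leq C\{\cD(x,\bx)+|a-a'|\}.
\end{equation}

\begin{lem}\label{lem:erg}
We have $K_a(V^j)\leq\varrho V^j+C$. If $|f|\leq V^j$, then
$$
|K_a^n(f)-\pi_a(f)|\leq C\varrho^nV^j,\qquad|K_a(f)-K_{a'}(f)|\leq C|a-a'|V^j.
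$$
Moreover $|\hH_a|\leq CV$ and $|\hH_a-\hH_{a'}|\leq C|a-a'|V$.
\end{lem}

\begin{proof}
With $\rho'=(1+\rho)/2$, the proposal satisfies $V(x')^j\leq\rho'V(x)^j+CV(\xi)^j$. Hence
\begin{equation}\label{eq:path}
V(F_a(x))^j\leq\big(1-(1-\rho')\mathbb I_{\{U\leq\underline\alpha\}}\big)V(x)^j+CV(\xi)^j,
\end{equation}
which gives the drift inequality. As $K_a\geq\underline\alpha Q$, a minorization holds on every ball, uniformly in $a$. Harris' theorem \cite{hm} then yields the geometric bound, with constants depending only on those in the drift and minorization conditions. The bound on $\hH_a$ follows. The bound on $K_a-K_{a'}$ follows from \eqref{eq:dis} and \eqref{eq:path}.

Finally, $u=\hH_a-\hH_{a'}$ satisfies $\pi_a(u)=(\pi_{a'}-\pi_a)(\hH_{a'})$ and
$$
u-K_a(u)=\{H_a-\pi_a(H_a)\}-\{H_{a'}-\pi_{a'}(H_{a'})\}+(K_a-K_{a'})(\hH_{a'}).
$$
Both are bounded by $C|a-a'|V$. Hence so is $u=\pi_a(u)+\sum_{n\geq0}K_a^n(u-K_a(u))$.
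\end{proof}

The next lemma controls the coupled chain. The synchronous coupling of pCN chains was analyzed in \cite{hsv}, and the product form of the distance is borrowed from \cite{egz}. What matters here is that the perturbation enters linearly for every exponent $\zeta$.

\begin{lem}\label{lem:contr}
For each $\zeta\in(0,1]$ and $j\geq1$ there is a function $\mathsf d$ with $C^{-1}\cD^\zeta W^j\leq\mathsf d\leq C\cD^\zeta W^j$ such that
$$
\E\big[\mathsf d(F_a(x),F_{a'}(\bx))\big]\leq\varrho\,\mathsf d(x,\bx)+C|a-a'|W(x,\bx)^j.
$$
\end{lem}

\begin{proof}
Put $r=|x-\bx|^\zeta$, $v=V(x)^j+V(\bx)^j$, $\eta=|a-a'|$ and $f(r)=1-e^{-Mr}$. Let $r',v'$ be the values of $r,v$ after the move. Then $\cD\leq r\leq v$, and $\E[v']\leq\varrho_1v+b$ for some $\varrho_1<1$ and $b>0$.

If $U\leq\underline\alpha$, both proposals are accepted and, by concavity, $f(r')=f(\rho^\zeta r)\leq f(r)-M(1-\rho^\zeta)re^{-Mr}$. Whenever the two decisions agree, $f(r')\leq f(r)$. In all cases $f(r')\leq f(r)+e^{-Mr}$. By \eqref{eq:dis} and \eqref{eq:path} there is a $C_1$, free of $M$, with
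\begin{align*}
\E[f(r')]&\leq f(r)-\{\underline\alpha M(1-\rho^\zeta)-C_1\}re^{-Mr}+C_1\eta,\\
\E[f(r')v']&\leq f(r)(\varrho_1v+b)+C_1(re^{-Mr}+\eta)v.
\end{align*}
Note that $re^{-Mr}\leq f(r)/M$. Fix $M$ so large that the term in braces is at least $1$ and $\varrho_2=\varrho_1+C_1/M<1$. For $\mathsf d=f(r)(1+\varepsilon v)$, with value $\mathsf d'$ after the move, we get
$$
\E[\mathsf d']-\mathsf d\leq-re^{-Mr}+\varepsilon f(r)\{b-(1-\varrho_2)v\}+C\eta v.
$$
Let $v_0=2b/(1-\varrho_2)$ and $\varepsilon=e^{-Mv_0}/(bM)$. If $v\geq v_0$, then $b\leq(1-\varrho_2)v/2$. If $v<v_0$, then $\varepsilon bf(r)\leq re^{-Mv_0}\leq re^{-Mr}$. In both cases the right side is at most $-\varepsilon(1-\varrho_2)f(r)v/2+C\eta v$. As $\mathsf d\leq(1+\varepsilon)f(r)v$, the result follows.
\end{proof}

Iterating the lemma with $a=a'$ and $\zeta=j=1$ bounds the expectation of $\cD$ after $n$ steps by $C\varrho^n\cD W$. Since $H_a$ is bounded and Lipschitz, Minkowski's inequality gives
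\begin{equation}\label{eq:S}
|\hH_a(x)-\hH_a(\bx)|\leq C(\cD W)(x,\bx),\qquad\|S(x,\bx)\|_p\leq C(\cD W)(x,\bx)^{1/p}.
\end{equation}
We also have $\E[S(x,\bx)]=\hH(x)-\hH(\bx)$ and $S(x_1,x_3)=S(x_1,x_2)+S(x_2,x_3)$.

From now on we drop the level from the iterates and write $\delta=\delta_l$, $a_n=(\theta_n,l)$ and $\ba_n=(\overline\theta_n,l-1)$. Let $(\cF_n)$ be the filtration of the algorithm. By the drift inequality, $V(X_n)$ and $V(\bX_n)$ are $\cO(1)$. Define the martingale differences
$$
e_n=\hH_{a_{n-1}}(X_n)-K_{a_{n-1}}(\hH_{a_{n-1}})(X_{n-1})=\cO(1),
$$
and define $\overline e_n$ in the same way for the second run.

\begin{lem}\label{lem:single}
We have $\theta_n-\ts_l=\cO(n^{-1/2})$ and
$$
\theta_n-\ts_l=\frac1n\sum_{k=1}^nw_l(k/n)e_k+\cO(1/n).
$$
For every $p$, the projection acts at step $n$ with probability at most $Cn^{-p}$.
\end{lem}

\begin{proof}
Put $\vartheta_n=\theta_n-\ts_l$ and $P_n=K_{a_n}(\hH_{a_n})(X_n)$. As $|\theta_n-\theta_{n-1}|\leq C/n$, the Poisson equation and Lemma \ref{lem:erg} give
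\begin{equation}\label{eq:dec}
H_{a_{n-1}}(X_n)=h_l(\theta_{n-1})+e_n+P_{n-1}-P_n+\cO(1/n).
\end{equation}
The projection is non-expansive, $\langle\vartheta_{n-1},h_l(\theta_{n-1})\rangle\leq-\lambda|\vartheta_{n-1}|^2$, and $n^2(1-2c\lambda/n)\leq(n-1)^2$. Therefore
$$
n^2|\vartheta_n|^2\leq(n-1)^2|\vartheta_{n-1}|^2+2cn\langle\vartheta_{n-1},e_n+P_{n-1}-P_n\rangle+\cO(1).
$$
Since $|(k+1)\vartheta_k-k\vartheta_{k-1}|\leq C$, summation by parts gives $n^2|\vartheta_n|^2\leq2c\sum_{k\leq n}k\langle\vartheta_{k-1},e_k\rangle+\cO(n)$. For $p\geq2$ let $b_N=\max_{0\leq n\leq N}(n+1)\|\vartheta_n\|_{2p}^2$. By Burkholder's inequality, the sum has $L^p$ norm at most $Cn\sqrt{b_N}$ for $n\leq N$. Hence $b_N\leq C(1+\sqrt{b_N})$, so $b_N\leq C$. This is the first claim.

By \eqref{eq:roots}, the $\ts_l$ stay at a positive distance from the boundary of $\Theta$. Markov's inequality now gives the last claim, and the correction made by the projection is $\cO(n^{-2})$.

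Insert $h_l(\theta_{n-1})=A_l\vartheta_{n-1}+\cO(1/n)$ in \eqref{eq:dec}. Then $\widetilde\vartheta_n=\vartheta_n+cP_n/n$ satisfies $\widetilde\vartheta_1=ce_1+\cO(1)$ and, for $n\geq2$,
$$
\widetilde\vartheta_n=\Big(\frac n{n-1}\Big)^{cA_l}\widetilde\vartheta_{n-1}+\frac cne_n+\cO(n^{-2}).
$$
Iterating gives the expansion, because $\sum_{k\leq n}(k/n)^{c\lambda}k^{-2}\leq C/n$ when $c\lambda>1$.
\end{proof}

For $l\geq1$ let $\cD_n=\cD(X_n,\bX_n)$, $W_n=W(X_n,\bX_n)$, $m_n=e_n-\overline e_n$ and $\eta_n=\delta+|D_n|$, so that $|a_n-\ba_n|\leq C\eta_n$. Lemma \ref{lem:single}, applied to both runs, and \eqref{eq:w} give
\begin{equation}\label{eq:lin}
n\cE_n=M_n+\cO(1+\delta\sqrt n),\qquad M_n=\sum_{k=1}^nw_l(k/n)m_k.
\end{equation}

\begin{lem}\label{lem:diff}
For all $n\geq1$ and $l\geq0$,
$$
|\E[\cE_{n,l}]|\leq C/n,\qquad\|\cE_{n,l}\|_4\leq C\big(\sqrt{\delta_l/n}+1/n\big).
$$
For $l\geq1$ we also have
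\begin{equation}\label{eq:small}
\|\eta_n\|_4+\E[\cD_n^\zeta W_n^j]+\E|m_n|^p\leq C(\delta+1/n).
\end{equation}
\end{lem}

\begin{proof}
The bound on the mean and the case $l=0$ follow from Lemma \ref{lem:single}. Let $l\geq1$. Lemmata \ref{lem:erg} and \ref{lem:contr} and \eqref{eq:S}, together with $\cD_0=0$ and the boundedness of $\eta_k$, give
\begin{equation}\label{eq:two}
\E[|m_{k+1}|^p\mid\cF_k]\leq C(\cD_k+\eta_k)W_k^p,\qquad\E[\cD_k^\zeta W_k^j]\leq C\sum_{i<k}\varrho^{k-i}\|\eta_i\|_4.
\end{equation}
Put $\Lambda_n=\sum_{k=1}^n(k/n)^\nu\|\eta_{k-1}\|_4$. Rosenthal's inequality \cite[Theorem 2.12]{hh} and \eqref{eq:w} yield
$$
\E|M_n|^4\leq C\Big\|\sum_{k=1}^n(k/n)^\nu(\cD_{k-1}+\eta_{k-1})W_{k-1}^2\Big\|_2^2+C\sum_{k=1}^n(k/n)^\nu\E|m_k|^4.
$$
As $\sum_{k>i}k^\nu\varrho^{k-i}\leq C(i+1)^\nu$, the last sum is at most $C\Lambda_n$ by \eqref{eq:two}. The part of the first sum that involves $\eta$ has $L^2$ norm at most $C\Lambda_n$.

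For the part that involves $\cD$, take $\mathsf d$ from Lemma \ref{lem:contr} with $(\zeta,j)=(1,2)$. Set $\mathsf d_k=\mathsf d(X_k,\bX_k)$ and $\chi_k=\mathsf d_k-\E[\mathsf d_k\mid\cF_{k-1}]$. Then $\mathsf d_k\leq\varrho\,\mathsf d_{k-1}+C\eta_{k-1}W_{k-1}^2+\chi_k$, and by iteration
$$
0\leq\sum_{k=1}^n(k/n)^\nu\mathsf d_{k-1}\leq\sum_{k=1}^{n-1}c_{k,n}\big(C\eta_{k-1}W_{k-1}^2+\chi_k\big)
$$
with deterministic $0\leq c_{k,n}\leq C(k/n)^\nu$. The $\chi_k$ are orthogonal and $\E[\chi_k^2]\leq C\E[\cD_kW_k^4]$. So the right side has $L^2$ norm at most $C(\Lambda_n+\sqrt{\Lambda_n})$. Together with \eqref{eq:lin}, this shows that
$$
n\|\cE_n\|_4\leq C(1+n\delta+\Lambda_n)^{1/2}.
$$
Now let $b_N=\max_{1\leq n\leq N}n\|\cE_n\|_4/\sqrt{1+n\delta}$. We have $\eta_0=\delta$, $\eta_k\leq C\delta+|\cE_k|$ and $\sum_{k\leq n}(k/n)^\nu k^{-1}\leq C$. Hence $\Lambda_n\leq C(1+b_N)(1+n\delta)$ for $n\leq N$. It follows that $b_N\leq C\sqrt{1+b_N}$, so $b_N\leq C$. Finally, \eqref{eq:small} follows from $\sqrt{\delta/n}\leq\delta+1/n$ and \eqref{eq:two}.
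\end{proof}

We next prepare the passage to the limit. Let $\omega_l\to0$ be the sum of $\delta_l$ and the supremum norms of the errors in the two limits \eqref{eq:phig}. Put
$$
y_n=D_n/\delta,\qquad\epsilon_n=\omega_l+|\theta_n-\ts|+|\overline\theta_n-\ts|.
$$
Then $\eta_n=\delta(1+|y_n|)\leq\epsilon_n$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
|\Phi_{a_n}-\Phi_{\ba_n}-\delta\psi_{y_n}|_\infty+|H_{a_n}-H_{\ba_n}-\delta(g+\nabla_\theta H\,y_n)|_\infty\leq C\epsilon_n\eta_n.
\end{equation}
Write $\check K_n(u)(x,\bx)=\E[u(F_{a_n}(x),F_{\ba_n}(\bx))]$, where the expectation is over a fresh $(\xi,U)$ only. For $u$ vanishing on the diagonal of $\X^2$, define
\begin{align*}
\dot\alpha_y(x,x')&=\alpha(x,x')\,\mathbb I_{\{\Phi(x')>\Phi(x)\}}\{\psi_y(x)-\psi_y(x')\},\\
T_y(u)(x)&=\int Q(x,dx')\big\{\dot\alpha_y(x,x')^+u(x',x)+\dot\alpha_y(x,x')^-u(x,x')\big\}.
\end{align*}
The measure $\pi(dx)Q(x,dx')\alpha(x,x')$ is symmetric, and by (A1) \ref{a:4} it does not charge $\{\Phi(x)=\Phi(x')\}$. Exchanging $x$ and $x'$ in the first term therefore gives
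\begin{equation}\label{eq:piT}
\pi(T_y(u))=\int\pi(dx)K(x,d\bx)\{\psi_y(\bx)-\psi_y(x)\}^+u(x,\bx).
\end{equation}

\begin{lem}\label{lem:av}
Let $l\to\infty$ and let $N=N_l$ be real numbers with $\inf_lN\delta>0$. Fix $0<s<t$ and put $I(s,t)=\{n:\lfloor sN\rfloor\leq n<\lfloor tN\rfloor\}$. All sums below are over $n\in I(s,t)$.
\begin{enumerate}
\item[(a)] $\sum\E\big[\{\min(\epsilon_n,\cD_n^{1/2})+\epsilon_n\eta_n\}W_n^j\big]=o(N\delta)$.
\item[(b)] If $f$ is an $\cF_{\lfloor sN\rfloor}$-measurable random function with $|f|\leq CV^j$, then $N^{-1}\sum\{f(X_n)-\pi(f)\}\to0$ in $L^2$.
\item[(c)] If the $u_n$ are $\cF_n$-measurable random functions that vanish on the diagonal and satisfy $|u_n|\leq CW^j$, then
$$
N^{-1}\sum\E\big|\delta^{-1}\check K_n(u_n)(X_n,X_n)-T_{y_n}(u_n)(X_n)\big|\to0.
$$
\end{enumerate}
\end{lem}

\begin{proof}
Constants may now depend on $s$, $t$ and $\inf_l N\delta$. On $I(s,t)$ the right side of \eqref{eq:small} is at most $C\delta$, so $\|y_n\|_4\leq C$. By Lemma \ref{lem:single}, $\max_n\|\epsilon_n\|_p\to0$. Also, for fixed $\varepsilon>0$ and large $l$, $\Pb(\epsilon_n>\varepsilon)\leq C_\varepsilon N^{-4}$.

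(a) On $\{\epsilon_n\leq\varepsilon\}$ the minimum is at most $\varepsilon^{1/2}\cD_n^{1/4}$. So \eqref{eq:small} with $\zeta=1/4$ gives
$$
\E[\min(\epsilon_n,\cD_n^{1/2})W_n^j]\leq C\varepsilon^{1/2}\delta+C_\varepsilon N^{-2},
$$
and $\varepsilon$ is arbitrary. The other term is at most $C\delta\|\epsilon_n\|_4$ by H\"older's inequality.

(b) Let $\widehat f$ solve the Poisson equation for $f$ and $K$. The summand equals
$$
\{\widehat f(X_n)-\widehat f(X_{n+1})\}+\{\widehat f(X_{n+1})-K_{a_n}(\widehat f)(X_n)\}+(K_{a_n}-K)(\widehat f)(X_n).
$$
By Lemma \ref{lem:erg}, the three sums are $\cO(1)$, $\cO(\sqrt N)$ and $o(N)$ in $L^2$.

(c) The quantity $\delta^{-1}\check K_n(u)(x,x)$ is given by the formula for $T_y(u)(x)$, with $\dot\alpha_y$ replaced by $\delta^{-1}(\alpha_{a_n}-\alpha_{\ba_n})$. The map $r\mapsto e^{-r^+}$ is $1$-Lipschitz and has a bounded second derivative away from $0$. So \eqref{eq:taylor} gives
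$$
\big|\delta^{-1}(\alpha_{a_n}-\alpha_{\ba_n})-\dot\alpha_{y_n}\big|(x,x')\leq C(1+|y_n|)\big(\epsilon_n+\mathbb I_{\{|\Phi(x')-\Phi(x)|\leq C\epsilon_n\}}\big).
$$
Let $q_\varepsilon(x)=\varepsilon^2+Q(x,\{x':|\Phi(x')-\Phi(x)|\leq C\varepsilon\})$. By Cauchy--Schwarz, the difference in (c) is at most $C(1+|y_n|)V(X_n)^jq_{\epsilon_n}(X_n)^{1/2}$. It thus suffices to show that $N^{-1}\sum\E[q_{\epsilon_n}(X_n)]\to0$. As $q_\varepsilon$ increases with $\varepsilon$, part (b) bounds the upper limit by $(t-s)\pi(q_\varepsilon)$ for any $\varepsilon>0$. By (A1) \ref{a:4}, $\pi(q_\varepsilon)\to0$ as $\varepsilon\to0$.
\end{proof}

\begin{lem}\label{lem:gauss}
\begin{enumerate}
\item[(a)] For fixed $l$, $\sqrt N\,\cE_{N,l}\to\cN(0,\Sigma_l)$ in $\Wa$ as $N\to\infty$.
\item[(b)] If $l\to\infty$ and $N\delta_l\to\infty$, then $\sqrt{N/\delta_l}\,\cE_{N,l}\to\cN(0,\Sigma)$ in $\Wa$.
\end{enumerate}
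\end{lem}

\begin{proof}
We use the martingale CLT \cite[Corollary 3.1]{hh} in the following form. For an array of martingale differences, suppose that the sum of the conditional covariances converges in $L^1$ to a constant matrix and that the sum of the fourth moments tends to $0$. Then the row sums converge to the centred Gaussian law with that covariance. Their second moments converge too, so the convergence holds in $\Wa$.

(a) Extend $(\xi_n,U_n)$ to $n\in\mathbb Z$. By Lemma \ref{lem:contr}, iterating the frozen maps from the remote past defines $(X_n^\circ,\bX_n^\circ)$ as a function of $(\xi_k,U_k)_{k\leq n}$. This process is stationary and ergodic. It attracts the frozen coupled chain from every starting point, so it is the only stationary version of that chain.

Apply Lemma \ref{lem:contr} to the pair $(X_n,X_n^\circ)$ and use $\theta_n-\ts_l=\cO(n^{-1/2})$. As in \eqref{eq:two}, we obtain $\|e_n-e_n^\circ\|_2\to0$, and similarly for $\overline e_n$. By Lemma \ref{lem:single}, up to a term that vanishes in $L^2$,
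$$
\sqrt N\,\cE_N=N^{-1/2}\sum_{k=1}^N\{w_l(k/N)e_k^\circ-w_{l-1}(k/N)\overline e_k^{\,\circ}\}.
$$
The weights extend continuously to $[0,1]$. The ergodic theorem therefore shows that the conditional covariances sum to \eqref{eq:Sigmal} in the limit, in $L^1$. The fourth moments sum to $\cO(1/N)$.

(b) By \eqref{eq:lin} it suffices to treat $M_N/\sqrt{N\delta}$. By \eqref{eq:w} and \eqref{eq:small}, the fourth moments sum to at most $C(1+N\delta)/(N\delta)^2\to0$. By the same bounds, the steps $k\leq sN$ contribute at most $Cs+C/(N\delta)$ to the expected norm of the conditional covariance. Since $w_l\to w$ uniformly and $w$ is continuous, it remains to prove that for $0<s<t\leq1$
\begin{equation}\label{eq:qv}
\frac1{N\delta}\sum_{n\in I(s,t)}\E[m_{n+1}m_{n+1}^\top\mid\cF_n]\to(t-s)\Gamma(\ys)\quad\text{in }L^1.
\end{equation}

Condition on $\cF_n$. Let $X'=F_{a_n}(x)$ and $\bX'=F_{\ba_n}(\bx)$, and let $S'$ be a copy of the field $S$ that is independent of this move. Put
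$$
\Xi(x,\bx)=S'(X',\bX')+\mathcal R,\qquad\mathcal R=(\hH_{a_n}-\hH)(X')-(\hH_{\ba_n}-\hH)(\bX').
$$
Define $\sigma(x,\bx)=\Cov(S(x,\bx))$ and $G_n(x,\bx)=\Cov(\Xi(x,\bx))-\sigma(x,\bx)$. The mean of $\Xi$ given $(X',\bX')$ is $\hH_{a_n}(X')-\hH_{\ba_n}(\bX')$. So the law of total variance gives
\begin{equation}\label{eq:total}
\E[m_{n+1}m_{n+1}^\top\mid\cF_n]=G_n(X_n,\bX_n)+\{\sigma-\check K_n(\sigma)\}(X_n,\bX_n).
\end{equation}
The last term is a telescoping difference plus a martingale difference. As $|\sigma|\leq C\cD W$, \eqref{eq:small} shows that its sum over $I(s,t)$ has $L^2$ norm at most $C\sqrt{N\delta}$, which is negligible.

We next replace $G_n(X_n,\bX_n)$ by $G_n(X_n,X_n)$. Note that $\sigma(x,\bx)=\Cov(S'(F(x),F(\bx)))$ and $|\mathcal R|\leq C\epsilon_nW(X',\bX')$. Given $\xi$, the pair $(X',\bX')$ differs from $(F(x),F(\bx))$ with probability at most $C\epsilon_n$. Hence $|G_n|\leq C\epsilon_nW^2$.

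On the other hand, replacing $\bx$ by $x$ changes $\Xi$ only through $\bX'$. By \eqref{eq:S} and Lemma \ref{lem:contr} with $a=a'=\ba_n$, we have $\|\Xi(x,\bx)-\Xi(x,x)\|_2\leq C\cD^{1/2}W$, while $\|\Xi\|_2\leq CW$. The two estimates together give
$$
|G_n(x,\bx)-G_n(x,x)|\leq C\min(\epsilon_n,\cD^{1/2})W^2.
$$
So Lemma \ref{lem:av}(a) justifies the replacement.

Now let $\bx=x$. Given $\xi$, the event $X'\neq\bX'$ has probability at most $C\eta_n$. Off this event $S'(X',\bX')=0$ and $|\mathcal R|\leq C\eta_nV(X')$. With $u(x,\bx)=\E[S(x,\bx)S(x,\bx)^\top]$ and $\eta_n\leq\epsilon_n$, it follows that
$$
|G_n(x,x)-\check K_n(u)(x,x)|\leq C\epsilon_n\eta_nV(x)^2.
$$
By Lemma \ref{lem:av}(a) and (c), the left side of \eqref{eq:qv} is $N^{-1}\sum T_{y_n}(u)(X_n)+o(1)$ in $L^1$. We have $|T_y(u)-T_{\ys}(u)|\leq C|y-\ys|V$. Since $N\delta\to\infty$, Lemma \ref{lem:diff} and \eqref{eq:roots} give $\max_{n\in I(s,t)}\|y_n-\ys\|_4\to0$. Lemma \ref{lem:av}(b) and \eqref{eq:piT} now yield \eqref{eq:qv}.
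\end{proof}

\begin{lem}\label{lem:jump}
If $l\to\infty$ and $n\delta_l\to t_\ast\in(0,\infty)$, then $D_{n,l}/\delta_l\to Y_{t_\ast}$ in $\Wa$. Moreover $\|tY_t\|_4\leq C(1+t)$ for all $t>0$.
\end{lem}

\begin{proof}
Put $N=1/\delta$, $Z_n=nD_n$ and $Z^l(t)=Z_{\lfloor tN\rfloor}$. By \eqref{eq:small},
\begin{equation}\label{eq:Z4}
\|Z^l(t)\|_4\leq C(1+t)\qquad\text{for all }t>0\text{ and all }l.
\end{equation}
It is therefore enough to prove convergence in distribution. A separation of the chains acts over several steps, so the paths need not converge in the Skorokhod topology, and we work with finite-dimensional distributions.

\medskip\noindent\emph{Step 1: limit points.} We always have $|Z_{n+1}-Z_n|\leq C$. Unless a projection acts,
\begin{equation}\label{eq:Zrec}
Z_{n+1}=Z_n+D_n+c\{H_{a_n}(X_{n+1})-H_{\ba_n}(\bX_{n+1})\}.
\end{equation}
By \eqref{eq:small} and Lemma \ref{lem:single}, $\E|Z_{n+1}-Z_n|\leq C(\delta+1/n)$. Hence, for $s,t$ in a compact subset of $(0,\infty)$,
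\begin{equation}\label{eq:mod}
\|Z^l(t)-Z^l(s)\|_1\leq C(|t-s|+\delta),\qquad\|Z^l(t)-Z^l(s)\|_2\leq C(|t-s|+\delta)^{1/3}.
\end{equation}
The second bound follows from the first by interpolation with \eqref{eq:Z4}. In Steps 1 and 2, constants may depend on the compact set.

Let $\mathsf T\subset(0,\infty)$ be countable and dense, with $t_\ast\in\mathsf T$. Every subsequence has a further one along which the finite-dimensional distributions on $\mathsf T$ converge. By \eqref{eq:mod}, the limit a.s.\ has finite variation along $\mathsf T$ on compact intervals. Its right limits define a c\`adl\`ag extension $(Z(t))_{t>0}$, which satisfies \eqref{eq:Z4}, and \eqref{eq:mod} with $\delta=0$. We must show that $Z(t)/t$ has the law of $Y_t$.

\medskip\noindent\emph{Step 2: the martingale problem.} Let $f$ be bounded, with two bounded continuous derivatives. With $y=z/t$, put
$$
\mathcal L_tf(z)=\langle\nabla f(z),y+cB(y-\yo)\rangle+\int\{f(z+cv)-f(z)\}J(y,dv).
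$$
This is the generator of $tY_t$. We perturb $f$ so that it anticipates the rest of the current separation:
$$
\widetilde f(z,x,\bx)=\E\big[f\big(z+c\{S(x,\bx)-H(x)+H(\bx)\}\big)\big].
$$
The function $\widetilde f$ is bounded and Lipschitz in $z$, and $\widetilde f(z,x,x)=f(z)$. By \eqref{eq:S} and the Markov property,
\begin{gather}
|\widetilde f(z,x,x_1)-\widetilde f(z,x,x_2)|\leq C(\cD W)(x_1,x_2),\label{eq:flip}\\
\widetilde f(z,x,\bx)=\E\big[\widetilde f\big(z+c\{H(F(x))-H(F(\bx))\},F(x),F(\bx)\big)\big].\label{eq:harm}
\end{gather}
With $X'=F_{a_n}(x)$ and $\bX'=F_{\ba_n}(\bx)$, and with the expectation over this move only, define
$$
G_n(x,\bx)=\E\big[\widetilde f\big(Z_n+D_n+c\{H_{a_n}(X')-H_{\ba_n}(\bX')\},X',\bX'\big)\big]-\widetilde f(Z_n,x,\bx).
$$
By \eqref{eq:Zrec}, the conditional mean increment of $\widetilde f(Z_n,X_n,\bX_n)$ is $G_n(X_n,\bX_n)+\cO(n^{-2})$.

From \eqref{eq:harm} and \eqref{eq:dis} we get $|G_n|\leq C\epsilon_n$. From \eqref{eq:flip} and Lemma \ref{lem:contr} with $a=a'=\ba_n$ we get $|G_n(x,\bx)-G_n(x,x)|\leq C\cD W$. Hence
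$$
|G_n(x,\bx)-G_n(x,x)|\leq C\min(\epsilon_n,\cD^{1/2})W.
$$

To compute $G_n(x,x)$, let $u_z(x,\bx)=\E[f(z+cS(x,\bx))]-f(z)$. On $\{X'=\bX'\}$, the increment is
$$
f\big(Z_n+D_n+c(H_{a_n}-H_{\ba_n})(X')\big)-f(Z_n).
$$
We expand it by \eqref{eq:taylor} and note that $X'=\bX'=F(x)$ except with probability $C\epsilon_n$. The event $\{X'\neq\bX'\}$ has probability at most $C\eta_n$, and on it the increment is within $C\epsilon_n$ of $u_{Z_n}(X',\bX')$. So, with an error of at most $C\epsilon_n\eta_n$, $G_n(x,x)$ equals
$$
\delta\big\langle\nabla f(Z_n),\,y_n+cK(g+\nabla_\theta H\,y_n)(x)\big\rangle+\check K_n(u_{Z_n})(x,x).
$$
Define, again with $y=z/t$,
$$
\ell(t,z,x)=\big\langle\nabla f(z),\,y+cK(g+\nabla_\theta H\,y)(x)\big\rangle+T_y(u_z)(x).
$$
By \eqref{eq:piT}, $\pi(\ell(t,z,\cdot))=\mathcal L_tf(z)$.

Fix $s<t$ in $\mathsf T$. By \eqref{eq:flip} and \eqref{eq:small}, we may replace $\widetilde f$ by $f$ at the two end points. Lemma \ref{lem:av}(a) and (c) then show that
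\begin{equation}\label{eq:mp}
\E\Big[f(Z^l(t))-f(Z^l(s))-\delta\sum_{n\in I(s,t)}\ell(n\delta,Z_n,X_n)\ \Big|\ \cF_{\lfloor sN\rfloor}\Big]\to0\quad\text{in }L^1.
\end{equation}
For times $r,r'$ in a compact subset of $(0,\infty)$,
$$
|\ell(r,z,x)|\leq C(1+|z|),\qquad|\ell(r,z,x)-\ell(r',z',x)|\leq C(1+|z|)(|r-r'|+|z-z'|).
$$
Take a partition $(s_i)$ of $[s,t]$ by points of $\mathsf T$, with mesh $\varepsilon$. On each block, freeze the first two arguments of $\ell$ at $(s_i,Z^l(s_i))$. By \eqref{eq:mod}, this changes the sum in \eqref{eq:mp} by at most $C(\varepsilon+\delta)^{1/3}$ in $L^1$. Now apply Lemma \ref{lem:av}(b) to $\ell(s_i,Z^l(s_i),\cdot)/(1+|Z^l(s_i)|)$. With Cauchy--Schwarz, it replaces the frozen sum by $\sum_i(s_{i+1}-s_i)\mathcal L_{s_i}f(Z^l(s_i))$, up to $o(1)$ in $L^1$.

Multiply by a bounded continuous function of $Z^l$ at finitely many times in $\mathsf T\cap(0,s]$, and take expectations. Let $l\to\infty$, using \eqref{eq:Z4} for uniform integrability, and then let $\varepsilon\to0$. By \eqref{eq:mod}, the resulting identity extends from $\mathsf T$ to all times. Thus, for every $s>0$,
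$$
f(Z(t))-\int_s^t\mathcal L_rf(Z(r))\,dr,\qquad t\geq s,
$$
is a martingale for the natural filtration $(\mathscr G_t)$ of $Z$.

This martingale property determines the semimartingale characteristics of $Z$ \cite[Theorem II.2.42]{js}. It follows that $\widetilde Y_t=Z(t)/t$ has the jump compensator of Section \ref{sec:limit} and solves the stated differential equation between jumps. The law of a multivariate point process is determined by its compensator and its initial condition \cite[Theorem III.1.26]{js}. Hence, given $\mathscr G_s$, the process $\widetilde Y$ evolves after time $s$ with the transition probabilities of $Y$.

\medskip\noindent\emph{Step 3: the behaviour at time zero.} The bound \eqref{eq:Z4} allows $\widetilde Y_s$ to be of order $1/s$. We must therefore exclude a cascade of jumps that sustains itself from time $0$.

If there is no jump in $(s,r]$, then $|\widetilde Y_r-\yo|\leq(s/r)^{c\lambda}|\widetilde Y_s-\yo|$. The total jump rate is at most $C(1+|y|)$ and $c\lambda>1$. So for $s<1$, with $C$ free of $s$,
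$$
\Pb(\text{no jump in }(s,1]\mid\mathscr G_s)\geq\exp\Big(-C\int_s^1\{1+(s/r)^{c\lambda}|\widetilde Y_s-\yo|\}\,dr\Big)\geq e^{-C(1+|Z(s)|)}.
$$
Let $\mathsf A$ be the event that the jump times accumulate at $0$. It belongs to every $\mathscr G_s$, and so
$$
\E\big[\mathbb I_{\mathsf A}\,e^{-C(1+|Z(s)|)}\big]\leq\Pb\big(\mathsf A\cap\{\text{no jump in }(s,1]\}\big).
$$
By the definition of $\mathsf A$, the right side tends to $0$ as $s\to0$. The family $(Z(s))_{s\leq1}$ is tight by \eqref{eq:Z4}, so $\Pb(\mathsf A)=0$.

On the event that there is no jump in $(0,t]$, we have for all $s<t$
$$
|\widetilde Y_t-\yo|\leq(s/t)^{c\lambda}\big(|Z(s)|/s+|\yo|\big),
$$
and the right side tends to $0$ in $L^1$ as $s\to0$. Consequently $\Pb(\widetilde Y_t=\yo)\to1$ as $t\to0$. The process $Y$ has the same property and the same transition probabilities. So $\widetilde Y_t$ and $Y_t$ have the same law for every $t>0$. Both claims now follow from \eqref{eq:Z4} and \eqref{eq:mod}.
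\end{proof}

\begin{lem}\label{lem:cov}
For $t>0$, $\E[Y_t]=\ys$ and \eqref{eq:cov} holds. If $\psi_{\ys}$ is not $\mu$-a.e.\ constant and the coordinates of $H(\ts,\cdot)$ are linearly independent, then $\Gamma(\ys)$ and $\Sigma$ are positive definite.
\end{lem}

\begin{proof}
The measure $\pi(dx)K(x,d\bx)$ is symmetric and $S(\bx,x)=-S(x,\bx)$. Therefore
\begin{equation}\label{eq:Gamma}
\Gamma(y)=\frac12\int\pi(dx)K(x,d\bx)\,|\psi_y(\bx)-\psi_y(x)|\;\E[S(x,\bx)S(x,\bx)^\top]
\end{equation}
and
\begin{align*}
\int vJ(y,dv)&=-\frac12\int\pi(dx)K(x,d\bx)\{\psi_y(\bx)-\psi_y(x)\}\{\hH(\bx)-\hH(x)\}\\
&=-\pi\big(\psi_y\{\hH-K(\hH)\}\big)=-\pi(\psi_yH).
\end{align*}
It follows that $B(y-\yo)+\int vJ(y,dv)=A(y-\ys)$. On $[s,\infty)$, $s>0$, we can thus write
$$
dY_t=\frac ct\{A(Y_t-\ys)\,dt+d\mathcal M_t\},
$$
where $\mathcal M$ is the compensated sum of the marks $v$. It is a square integrable martingale with $d\langle\mathcal M\rangle_t=\Gamma(Y_t)dt$. Solving the linear equation gives
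$$
Y_t-\ys=(t/s)^{cA}(Y_s-\ys)+\frac1t\int_s^tw(r/t)\,d\mathcal M_r.
$$
By Lemma \ref{lem:jump}, the first term has $L^2$ norm at most $C(s/t)^{c\lambda}(1+1/s)$, which tends to $0$ with $s$. Hence, as a limit in $L^2$,
\begin{equation}\label{eq:rep}
Y_t-\ys=\frac1t\int_0^tw(r/t)\,d\mathcal M_r.
\end{equation}
This gives the mean and the equality in \eqref{eq:cov}. Since $\psi_y$ is affine in $y$, \eqref{eq:Gamma} shows that $y\mapsto\langle v,\Gamma(y)v\rangle$ is convex for each $v$. Jensen's inequality gives $\E[\Gamma(Y_r)]\succeq\Gamma(\ys)$, and the inequality in \eqref{eq:cov} follows.

For the last claim, suppose that $\langle v,\Gamma(\ys)v\rangle=0$. Choose $r$ such that $\{\psi_{\ys}\leq r\}$ and its complement both have positive measure. Off the diagonal, $\pi(dx)K(x,d\bx)$ has a positive density. So \eqref{eq:Gamma} forces $\langle v,\hH(x)-\hH(\bx)\rangle=\langle v,\E[S(x,\bx)]\rangle=0$ for a.e.\ $x$ in the first set and $\bx$ in the second. The continuous function $\langle v,\hH\rangle$ is then constant, and the Poisson equation gives $\langle v,H\rangle\equiv0$. Thus $v=0$. As each $w(t)$ is invertible, $\Sigma$ is positive definite as well.
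\end{proof}

\end{document}
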